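# Approximating Boolean Halfspaces with Strict Equality Separators and the Cost in Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A strict equality separator labels a point by whether it lies on a hyperplane. Lau et al. showed that these classifiers solve `XOR` and have about twice the VC dimension of halfspaces. We ask how well they handle the data that halfspaces find easy. On linearly separable data in $\{-1,1\}^n$, the best strict equality separator always beats random guessing by $\Omega(n^{-3/2})$, and we construct data on which this order cannot be improved. We then study anomaly detection by intersections of separators, with a Boolean halfspace as the normal class. For a false alarm rate $\alpha\le n^{-8}$ and a miss rate between $\alpha$ and $1/2$, the worst-case number of separators is $\Theta\big(n^{3/2}\sqrt{\min\{n,\log(1/\alpha)\}}\big)$. For Gaussian weights and uniform inputs, the best intersection of $k$ separators has error $\exp(-\Theta(k^{2/3}n^{-1/3}))$ with high probability, provided $C\sqrt n\log^{3/2}n\le k\le cn^2$. The lower bounds do not apply to separators with a positive margin.

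## 1 Introduction

**Equality separation of a linearly separable dataset.** Lau et al. (2024) replace the test $w\cdot x+b\ge0$ by $w\cdot x+b=0$ or its negation. One such test computes any of `AND`, `OR` and `XOR` on two bits. The class has VC dimension $2n+1$ in $\mathbb R^n$, against $n+1$ for halfspaces, and they read this as a general gain in expressivity.

VC dimension does not say whether one class can do the work of another. In one direction the answer is easy. In $\pm1$ notation, an equality separator is a signed sum of two halfspaces and a constant. So whenever an equality separator fits the data, some halfspace has error at most $1/3$.

We settle the other direction. Hyperplanes are null sets for continuous data, so the question belongs on the Boolean cube, where `XOR` lives. There the answer is:

> On linearly separable Boolean data, the best strict equality separator has worst-case accuracy $\frac12+\Theta(n^{-3/2})$.

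**Anomaly detection** uses several separators at once. The *closing number* of Lau et al. counts the hypotheses that must be intersected to get a decision region of finite, positive volume. They point out that it does not control how small the region is. We count the separators needed for the region to fit the normal class at prescribed error rates.

**Contributions.** All results concern strict separators on $\{-1,1\}^n$.

- The worst-case advantage of one separator on a halfspace is $\Theta(n^{-3/2})$. A hidden layer of separators needs total output weight $\Theta(n^{3/2})$, in the worst case, to compute a halfspace with unit output margin.
- We determine the worst-case number of separators needed to detect the complement of a halfspace, for false alarm rates $\alpha\le n^{-8}$ and miss rates in $[\alpha,1/2]$.
- For Gaussian weights and uniform inputs, we determine this number when $\alpha\le n^{-8}$ and the miss rate is in $[\alpha,1/n]$.

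## 2 Equality separator: the linearly separable case

Let $\mathcal X=\{-1,1\}^n$, with $n$ sufficiently large. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural. We identify a hypothesis $h:\mathcal X\to\{0,1\}$ with the set on which it equals 1.

**Definition 2.1** (Lau et al., 2024). The class $\mathcal H$ of *strict equality separators* consists of the sets $\{x\in\mathcal X:a\cdot x=s\}$ and their complements, for $a\in\mathbb R^n$ and $s\in\mathbb R$.

We call sets of the first kind hyperplanes. We allow $a=0$, so $\mathcal H$ contains both constants. A *halfspace* is a set $T=\{x\in\mathcal X:w\cdot x+b\le0\}$, with label $y=1$ on $T$ and $y=-1$ elsewhere. A *Gaussian halfspace* has $b=0$ and $w\sim\mathcal N(0,I_n/n)$.

**Definition 2.2.** An *equality network* for $T$ is a finite sum $f=\sum_i c_ih_i$, with $c_i\in\mathbb R$ and $h_i\in\mathcal H$, such that $yf\ge1$ on $\mathcal X$. Its *weight* is $\sum_i|c_i|$.

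### 2.1 Best accuracy of one separator

**Theorem 2.3.**

(a) *Every halfspace has an equality network of weight at most $Cn^{3/2}$. Under every distribution on $\mathcal X$, some $h\in\mathcal H$ predicts it with error at most $\frac12-cn^{-3/2}$.*

(b) *With probability $1-o(1)$, every equality network for a Gaussian halfspace has weight at least $cn^{3/2}$, and there is a distribution under which every $h\in\mathcal H$ has error at least $\frac12-Cn^{-3/2}$.*

The proof is in Appendix C. For intuition, round a large multiple $qw$ to an integer vector $a$. On the hyperplane $a\cdot x=s$, the value of $w\cdot x$ is $s/q$ up to a typical error of $\sqrt n/q$. The hyperplane therefore predicts the label well only when $|s|\gtrsim\sqrt n$. It then holds about a $1/\sqrt n$ fraction, at most, of the points at comparable distance from the boundary. A Gaussian halfspace has points at order $n$ different dyadic distances. Giving these distances equal probability leaves each hyperplane an advantage of $n^{-1/2}\cdot n^{-1}$.

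For (b), we must show that no other hyperplane does better than these roundings. For (a), we must handle halfspaces with order $n\log n$ dyadic distances without losing a logarithm.

### 2.2 Related works from classification

In circuit complexity, hyperplanes are called exact threshold gates. Hansen & Podolskii (2010) write every halfspace as a disjoint union of polynomially many of them. Nederlof et al. (2012, Theorem 1) give a union of $O(n\log(nW))$ hyperplanes for integer weights bounded by $W$. With the weight bound of Muroga et al. (1961), this yields advantage $\Omega(1/(n^2\log n))$.

On the other side, the halfspace comparing two integers limits the advantage to $O(1/n)$. This follows from Hilbert's inequality, and is closely related to the margin bound for half-intervals of Forster et al. (2003). The same example is used against linear phase functions in arXiv:2612.42369, Section 12.1. Theorem 2.3 shows that the true exponent lies strictly between these two bounds.

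Our proofs borrow several ideas. The hard distribution is a smoothed Hilbert kernel. The factor $n^{-1/2}$ comes from the sumset method of Halász (1977), which we apply to two frequencies jointly. Our condition on $w$ is a version of the least common denominator condition of Rudelson & Vershynin (2008). Rounding at many scales goes back at least to Goldmann et al. (1992), and simultaneous Diophantine approximation of weights to Frank & Tardos (1987).

## 3 Anomaly detection

Let the normal class be a halfspace $T\ne\emptyset,\mathcal X$. Normal data follow a distribution $P_0$ on $T$, and anomalies follow a distribution $P_1$ on $T^c$. A decision region $R$ has *false alarm rate* $P_0(R^c)$ and *miss rate* $P_1(R)$.

### 3.1 Background

**Exact covers** correspond to making no errors. Alon & Füredi (1993) proved that covering exactly all but one vertex takes $n$ hyperplanes. Aaronson et al. (2021) study exact covers of general subsets of the cube.

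**Probabilistic polynomials** exhibit the factor $\sqrt{n\log(1/\alpha)}$ that appears below. It is the degree with which Alman & Williams (2015) compute majority with error $\alpha$. Degree on the cube never exceeds $n$, so degree alone cannot prove superlinear bounds on the number of separators.

### 3.2 Detection numbers

**Definition 3.1.** The *detection number* $\mathrm{DN}_{\alpha,\beta}(T,P_0,P_1)$ is the least number of members of $\mathcal H$ whose intersection has false alarm rate at most $\alpha$ and miss rate at most $\beta$.

Write $L(\alpha)=\min\{n,\log(1/\alpha)\}$, with $L(0)=n$.

**Theorem 3.2.** *If $0\le\alpha\le n^{-8}$ and $\alpha\le\beta\le1/2$, then*
$$\max_{T,P_0,P_1}\mathrm{DN}_{\alpha,\beta}(T,P_0,P_1)=\Theta\big(n^{3/2}\sqrt{L(\alpha)}\big).$$

**Significance of detection numbers.** In this range the false alarm rate sets the worst-case cost. Catching half of the anomalies takes as many separators, up to a constant, as catching all but an $\alpha$ fraction. The endpoint $\alpha=\beta=0$ gives $\Theta(n^2)$, and in particular removes the logarithm from the $O(n^2\log n)$ cover in Section 2.2.

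The proof is in Appendix D. In the rounding picture, few false alarms require $s\gtrsim\sqrt{nL(\alpha)}$. To treat an arbitrary hyperplane, we show that if it catches too many anomalies, then a small bias in the input bits moves its mass across the boundary. A small bias cannot make a very rare event common, so the hyperplane must already contain many normal points.

## 4 Application: uniformly distributed inputs

The hard distributions above put much of their mass very close to the boundary. The same method gives the answer for uniform data.

**Theorem 4.1.** *Let $0\le\alpha\le n^{-8}$ and $\alpha\le\beta\le1/n$. Let $T$ be a Gaussian halfspace, and let $P_0,P_1$ be uniform on $T,T^c$. With probability $1-o(1)$,*
$$\mathrm{DN}_{\alpha,\beta}(T,P_0,P_1)=\Theta\big(\sqrt{nL(\alpha)}\,L(\beta)\big).$$

**Corollary 4.2.** *Let $C\sqrt n\log^{3/2}n\le k\le cn^2$. With probability $1-o(1)$, the least error with which an intersection of $k$ members of $\mathcal H$ predicts a Gaussian halfspace on uniform inputs is $\exp(-\Theta(k^{2/3}n^{-1/3}))$.*

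**Limitations/Extensions.** The $\epsilon$-error separators of Lau et al. contain every halfspace on a finite set. Our lower bounds therefore do not apply to them, nor to the bump activations used in their experiments. They show that the margin is needed for approximation even on noiseless data. We do not determine detection numbers for $\beta<\alpha$ or for constant $\alpha$. The results are asymptotic, and we do not claim that the constructions run in polynomial time.

## 5 Conclusion

Despite their larger VC dimension, strict equality separators can be barely better than a coin on linearly separable Boolean data. Their worst-case advantage has order $n^{-3/2}$: a halfspace can have order $n$ relevant distance scales, and each costs order $\sqrt n$ hyperplanes. In anomaly detection at a small false alarm rate $\alpha$, the cost per scale rises to order $\sqrt{nL(\alpha)}$.

## Appendix contents

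1. Appendix A develops the rounding used in the constructions.
2. Appendix B collects the properties of Gaussian weights used in the lower bounds.
3. Appendix C proves Theorem 2.3.
4. Appendix D proves Theorems 3.2 and 4.1 and Corollary 4.2.

## A Rounding at many scales

Put $N=n+1$ and $z=(x,1)$. Muroga et al. (1961) proved that every halfspace has integer weights and bias of absolute value $2^{O(n\log n)}$. Shifting the bias by $1/2$ and normalizing gives $v\in\mathbb R^N$ with
$$\|v\|_1=1,\qquad T=\{x:v\cdot z<0\},\qquad |v\cdot z|\ge2^{-Cn\log n}\ \text{ on }\mathcal X.\tag{1}$$

For any $v\in\mathbb R^N$, let $\eta(q)$ be the $\ell_\infty$ distance from $qv$ to $\mathbb Z^N$. For $j\ge0$, choose $q_j\in[3^j/2,\,3^{j+1}/2]$ minimizing $\eta$, and put $\eta_j=\eta(q_j)\le1/2$. Note that $q_j/q_{j-1}\le9$.

**Lemma A.1.** $\sum_{j\ge0}\sqrt{\eta_j}\le4N$.

*Proof.* We claim that for each integer $r\ge1$, at most $rN$ indices have $\eta_j>2^{-r}$. Otherwise take $rN+1$ such indices, and form all subset sums of the corresponding powers $3^j$. Divide $[0,1)^N$ into $2^{rN}$ boxes of side $2^{-r}$. For two sums $q>q'$, the vectors $qv$ and $q'v$ lie in the same box modulo 1, so $\eta(q-q')\le2^{-r}$.

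Let $j$ be the largest index on which the two subsets differ. Then $|q-q'-3^j|<3^j/2$, which contradicts $\eta_j>2^{-r}$. This proves the claim.

Sorting the $\eta_j$ in decreasing order now bounds the sum by $N\sum_{r\ge0}2^{-r/2}\le4N$. ∎

**Lemma A.2.** *If $t\in\mathbb R$ has distance $\eta$ from $\mathbb Z$, there is a random integer $a$ such that $e=a-t$ satisfies*
$$|e|\le3,\qquad\mathbb Ee=\mathbb Ee^3=0,\qquad\mathbb Ee^2\le10\eta.$$

*Proof.* By translation and reflection, assume $t=\eta\in[0,1/2]$. The law on $\{0,1\}$ with mean $\eta$ has third central moment $\eta(1-\eta)(1-2\eta)\in[0,\eta]$. The law on $\{-2,1\}$ with mean $\eta$ has third central moment $-(2+\eta)(1-\eta)(1+2\eta)\le-1$. Some mixture giving the second law weight at most $\eta$ has third central moment zero. Its variance is at most $\eta+9\eta$. ∎

Let $a_j\in\mathbb Z^N$ be obtained by rounding the coordinates of $q_jv$ independently in this way. Write $\Delta_j(z)=(a_j-q_jv)\cdot z$.

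## B Spread weights

In the lower bounds, $u=w\cdot x$, and $\mathbb P,\mathbb E$ refer to uniform $x\in\mathcal X$. We write $\mathbb P_p,\mathbb E_p$ for independent coordinates with means $p_i$.

Partition the coordinates into six blocks $B_1,\dots,B_6$, each of size at least $n/7$. For $\gamma\in\mathbb R^n$, put
$$Q_r(\gamma)=\sum_{i\in B_r}\sin^2\gamma_i,\qquad Q=\sum_{r=1}^6Q_r.$$
The functions $\sqrt{Q_r}$ and $\sqrt Q$ are even and subadditive. Fix
$$c_0=1/500,\qquad\kappa=c_0/17,\qquad\Omega_*=e^{\kappa n/10}.$$

**Definition B.1.** The vector $w$ is *spread* if $\|w\|_2\le2$, $\|w\|_\infty\le n^{-1/4}$, and
$$Q_r(\xi w)\ge c_0\min\{\xi^2,n\}\qquad\text{for all $r$ and all }|\xi|\le e^{c_0n}.\tag{2}$$

We only apply (2) with $|\xi|\le3n\Omega_*$, which is within its range.

**Lemma B.2.** *Let $w\sim\mathcal N(0,I_n/n)$, and let $1/\Omega_*\le d_0\le d_1/2$ and $d_1\le n^{-1/2}$. With probability $1-o(1)$, the vector $w$ is spread and*
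$$\mathbb E\big[u^{-1}\mathbf 1\{d_0\le u\le d_1\}\big]\ge\tfrac13\log(d_1/d_0).\tag{3}$$
*The $o(1)$ does not depend on $d_0,d_1$.*

*Proof.* The norm bounds follow from Gaussian tail estimates. Fix a block, of size $m\ge n/7$.

The event $1\le\sqrt n|w_i|\le2$ has probability above $1/4$. So with probability $1-o(1)$ it holds for at least $m/5$ indices of the block. For $|\xi|\le\sqrt n/2$, each of them contributes at least $\xi^2/(4n)$. Hence $Q_r(\xi w)\ge\xi^2/140$.

For fixed $\xi\ge\sqrt n/2$, the mean of $\sin^2(\xi w_i)$ is $(1-e^{-2\xi^2/n})/2>0.196$. By Hoeffding's inequality, $Q_r(\xi w)\ge m/10$ except with probability $e^{-m/60}\le e^{-n/420}$. Take a union bound over integers $\xi\le e^{n/500}+1$. The map $\xi\mapsto Q_r(\xi w)$ is even and has Lipschitz constant at most $\|w\|_1\le2\sqrt n$, so (2) follows.

Let $X$ be the left side of (3), and let $\Lambda=\log(d_1/d_0)$. For fixed $x$, the variable $u$ is standard normal, so $\mathbb E_wX=(1-o(1))\Lambda/\sqrt{2\pi}$.

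For $x'\ne\pm x$, put $t=x\cdot x'/n$. The joint density of $w\cdot x$ and $w\cdot x'$ is at most $(2\pi)^{-1}(1-t^2)^{-1/2}$. We always have $(1-t^2)^{-1/2}\le\sqrt n$, and $|t|\le n^{-1/4}$ for all but a $2e^{-\sqrt n/2}$ fraction of pairs. Thus
$$\mathbb E_wX^2\le(1+o(1))\frac{\Lambda^2}{2\pi}+2^{1-n}\Omega_*^2.$$
Chebyshev's inequality gives (3). ∎

**Fourier notation.** Every hyperplane $H\subseteq\mathcal X$ can be written as $\{a\cdot x=s\}$ with $a,s$ integral. Indeed, the affine hull of its points is defined by integer equations. On $\mathcal X$ these can be merged into one, by adding them with successive powers of a large integer as coefficients.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with uniform probability measure $d\theta$, also written $|\cdot|$. Put
$$F_r(p,\gamma)=\prod_{i\in B_r}(\cos\gamma_i+\mathrm ip_i\sin\gamma_i).$$
Then
$$\mathbb E_p[\mathbf 1_He^{\mathrm i\xi u}]=\int_{\mathbb T}e^{-\mathrm i\theta s}\prod_{r=1}^6F_r(p,\theta a+\xi w)\,d\theta.\tag{4}$$
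Each factor of $F_r$ has squared modulus $1-(1-p_i^2)\sin^2\gamma_i$. Consequently
$$|F_r(p,\gamma)|\le e^{-3Q_r(\gamma)/8}\qquad\text{if }\|p\|_\infty\le1/2.\tag{5}$$

We use the window $\phi(t)=\big(\sin(t/8)/(t/8)\big)^8$. It satisfies $0\le\phi(t)\le\min\{1,Ct^{-8}\}$, and $\phi\ge1/2$ on $[-1,1]$. Also $\phi(t)=\int_{-1}^1\psi(\xi)e^{\mathrm i\xi t}d\xi$, where $\psi\le4$ is the density of a sum of eight independent uniform variables on $[-1/8,1/8]$.

**Lemma B.3.** *Let $w$ be spread.*

(a) *For every $\gamma\in\mathbb R^n$, $\ \int_{-\Omega_*}^{\Omega_*}e^{-Q(\gamma+\xi w)/4}d\xi\le C$.*

(b) *If $\|p\|_\infty\le1/2$ and $I$ is an interval of length $D\ge1/\Omega_*$, then $\mathbb P_p(u\in I)\le CD$.*

*Proof.* Let $\xi_0$ minimize $Q(\gamma+\xi w)$ on $[-\Omega_*,\Omega_*]$. By subadditivity and (2),
$$4Q(\gamma+\xi w)\ge Q((\xi-\xi_0)w)\ge c_0\min\{(\xi-\xi_0)^2,n\}.$$
So the integral in (a) is at most $C+2\Omega_*e^{-c_0n/16}\le C$.

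For (b), let $t$ be an endpoint of $I$. By (5) and (a),
$$\mathbb P_p(u\in I)\le2\,\mathbb E_p\phi\Big(\frac{u-t}D\Big)\le8D\int_{-1/D}^{1/D}e^{-3Q(\xi w)/8}d\xi\le CD.\qquad∎$$

## C Proof of Theorem 2.3: one separator

Recall the claim: the worst-case network weight has order $n^{3/2}$, and the worst-case advantage has order $n^{-3/2}$. We prove one lemma for each direction and then combine them.

### C.1 A network of small weight

**Lemma C.1.** *Every halfspace has an equality network of weight at most $Cn^{3/2}$.*

*Proof.* Take $v$ as in (1), and use the scales $j=0,\dots,m$, where $m=O(n\log n)$ is chosen below. Put $\bar\eta_{-1}=0$ and
$$\bar\eta_j=\max\{\eta_j,\ \bar\eta_{j-1}/4,\ \log^{-2}n\},\qquad\sigma_j=B\sqrt{N\bar\eta_j},$$
where $B\ge1$ is a large absolute constant. By Lemma A.1,
$$\sum_{j\le m}\sqrt{\bar\eta_j}\le2\sum_{j\le m}\Big(\sqrt{\eta_j}+\frac1{\log n}\Big)\le Cn.$$

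Let $g(t)=t/(1+t^2)^2$. This function is odd, $|g|\le1$, and its derivatives of each order are bounded. With expectation over the rounding, define
$$f_j(z)=\mathbb E\,g(a_j\cdot z/\sigma_j)=\mathbb E\sum_{s\in\mathbb Z}g(s/\sigma_j)\,\mathbf 1\{a_j\cdot z=s\}.$$
After dropping empty hyperplanes, this is a finite combination of weight at most $\sum_s|g(s/\sigma_j)|\le C\sigma_j$. So $f=\sum_jf_j$ has weight at most $Cn^{3/2}$.

Since $f$ is odd, it suffices to show that $f(z)\ge c$ for every $z\in\{-1,1\}^N$ with $v\cdot z\ge2^{-Cn\log n}$. Then $-f/c$ is the required network.

Fix such a $z$ and a scale $j$. Put $Y=\Delta_j(z)/\sigma_j$ and $G(t)=\mathbb Eg(t+Y)$. Then $f_j(z)=G(t_j)$, where $t_j=q_j(v\cdot z)/\sigma_j>0$. Lemma A.2 gives $\mathbb EY^2+\mathbb EY^4\le C/B^2$. We bound $G$ in three ranges.

*At zero.* We have $2G(0)=\mathbb Eg(Y)-\mathbb Eg(-Y)$. Change the signs of the independent summands of $Y$ one at a time. Each summand has the same first four moments as its negative. Taylor's theorem therefore gives
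$$|G(0)|\le CN\eta_j\sigma_j^{-5}\le C\sigma_j^{-3}\le Cn^{-3/2}\log^3n.$$

*For $0\le t\le1/4$.* Here $g'(t)\ge1/2$, so $G'(t)\ge1/2-C\,\mathbb E|Y|\ge0$ for large $B$. Hence $G(t)\ge G(0)$.

*For $t\ge1/4$.* We have $g\ge ct^{-3}$ on $[t/2,3t/2]$. The probability that $|Y|>t/2$ is at most $16t^{-4}\mathbb EY^4\le CB^{-2}t^{-3}$. For large $B$, this gives $G(t)\ge ct^{-3}$.

Finally, $t_0\le1$ and $t_j/t_{j-1}\le18$. Choosing $m$ as a large multiple of $n\log n$ ensures $t_m\ge1$. So some $t_j$ lies in $[1,18]$, and
$$f(z)\ge c-Cmn^{-3/2}\log^3n\ge c/2.\qquad∎$$

### C.2 Hyperplanes have little high-frequency mass

**Lemma C.2.** *Let $w$ be spread, let $H$ be a hyperplane, and put $\hat\nu(\xi)=\mathbb E[\mathbf 1_He^{\mathrm i\xi u}]$. Then*
$$\int_{|\xi|\le\Omega_*}|\hat\nu(\xi)|\,d\xi\le C,\qquad\int_{\sqrt n<|\xi|\le\Omega_*}|\hat\nu(\xi)|\,d\xi\le\frac C{\sqrt n}.$$

*Proof.* The first bound follows from (4), (5) and Lemma B.3(a). For an integer $m\ge1$, let
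$$S_m=\{(\theta,\xi):|\xi|\le\Omega_*,\ Q(\theta a+\xi w)\le m\},$$
and let $\Theta_m\subseteq\mathbb T$ be its projection. We claim that if $S_m$ has a point with $|\xi|>\sqrt n$, then $|\Theta_m|\le C\sqrt{m/n}$.

This is trivial for $m>\kappa n$. Otherwise put $M=\lfloor\sqrt{\kappa n/m}\rfloor$, and suppose $|\Theta_m|\ge1/M$. Raikov's inequality (1939) states that $|A+A'|\ge\min\{1,|A|+|A'|\}$ for nonempty compact $A,A'\subseteq\mathbb T$. So the $M$-fold sumset of $\Theta_m$ has full measure. Being compact, it is all of $\mathbb T$.

By subadditivity, every $\theta\in\mathbb T$ then occurs in the compact set
$$S=\{(\theta,\xi):|\xi|\le M\Omega_*,\ Q(\theta a+\xi w)\le\kappa n\}\supseteq S_m.$$
Choose $(\theta,\xi)\in S$ with $|\xi|$ largest, and then choose $\xi'$ with $(2\theta,\xi')\in S$. We get
$$|2\xi-\xi'|\ge|\xi|>\sqrt n,\qquad Q((2\xi-\xi')w)\le9\kappa n<c_0n.$$
This contradicts (2) and proves the claim.

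By (4) and (5), the second integral is at most the integral of $e^{-3Q/8}$ over $\theta\in\mathbb T$ and $\sqrt n<|\xi|\le\Omega_*$. Split this domain according to $m-1\le Q<m$. On the $m$-th part, $e^{-3Q/8}\le e^{-(m-1)/8}e^{-Q/4}$. The part is either empty or projects into a set of measure at most $C\sqrt{m/n}$. By Lemma B.3(a), the total is at most
$$C\sum_{m\ge1}e^{-(m-1)/8}\sqrt{m/n}\le C/\sqrt n.\qquad∎$$

### C.3 Completing the proof

*Part (a).* Let $\sum_ic_ih_i$ be the network of Lemma C.1, with weight $W$. For any distribution $P$, some $i$ has $|\mathbb E_P[yh_i]|\ge1/W$. Since $2h_i=(2h_i-1)+1$, either $2h_i-1$ or the constant 1 has correlation at least $1/W$ with $y$ in absolute value. After flipping labels if necessary, we get a member of $\mathcal H$ with error at most $\frac12-\frac1{2W}$.

*Part (b).* Put $D_0=n/\Omega_*$ and $D_1=1/n$, and define
$$\chi(u)=\frac u{u^2+D_0^2}-\frac u{u^2+D_1^2}=\int_0^\infty(e^{-D_0\xi}-e^{-D_1\xi})\sin(\xi u)\,d\xi.$$
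This function is odd and has the sign of $u$. It satisfies $\chi(u)\ge1/(4u)$ on $[D_0,D_1/2]$. By Lemma B.2, with probability $1-o(1)$ the vector $w$ is spread and $\mathbb E|\chi(u)|\ge cn$.

We have $0\le e^{-D_0\xi}-e^{-D_1\xi}\le\min\{\xi/n,\,e^{-D_0\xi}\}$. Split the integral at $\sqrt n$ and $\Omega_*$. For every hyperplane $H$, Lemma C.2 gives
$$|\mathbb E[\chi(u)\mathbf 1_H]|\le\frac C{\sqrt n}+\frac C{\sqrt n}+\frac{e^{-n}}{D_0}\le\frac C{\sqrt n}.$$
The same bound holds for $H^c$, because $\mathbb E\chi(u)=0$.

Let $P(x)$ be proportional to $|\chi(w\cdot x)|$. Then $\mathbb E_Py=0$ and $|\mathbb E_P[yh]|\le Cn^{-3/2}$ for all $h\in\mathcal H$. The error of $h$ is $\frac12-\mathbb E_P[yh]$, which proves the error bound. An equality network $f$ of weight $W$ satisfies $1\le\mathbb E_P[yf]\le CWn^{-3/2}$, which proves the weight bound. ∎

## D Detection numbers

We prove a construction (Lemma D.1) and a bound on what $k$ separators can catch (Lemma D.2). Theorems 3.2 and 4.1 both follow from this pair.

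### D.1 A random cover

**Lemma D.1.** *Let $\|v\|_1=1$, $1\le\lambda\le N$ and $m\ge1$. Put $\delta=2(m+1)e^{-\lambda}$ if $\lambda<N$, and $\delta=0$ if $\lambda=N$. There is a random family of at most $C(m+\sqrt{N\lambda}\,\min\{m,N\})$ hyperplanes such that:*

- *each point with $v\cdot z\le0$ is covered with probability at most $\delta$;*
- *each point with $v\cdot z>17N3^{-m}$ is uncovered with probability at most $\delta$.*

*Proof.* Put $E_j=6\sqrt{N\eta_j\lambda}$. If $N\eta_j\le\lambda$, replace $a_j$ by a nearest integer vector to $q_jv$. Then $|\Delta_j(z)|\le N\eta_j\le E_j$ always. This covers every $j$ when $\lambda=N$.

If $N\eta_j>\lambda$, then $E_j\le6N\eta_j$. By Bernstein's inequality, $|\Delta_j(z)|>E_j$ has probability at most
$$2\exp\Big(-\frac{E_j^2}{20N\eta_j+2E_j}\Big)\le2e^{-\lambda}.$$

Put $d_{-1}=1$ and $d_j=2E_j/q_j$, so that $d_m\le17N3^{-m}$. For $0\le j\le m$, take the hyperplanes
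$$a_j\cdot z=s,\qquad s\in\mathbb Z\cap(E_j,\ E_j+q_jd_{j-1}].$$
There are at most 3 of them for $j=0$, and at most $1+18E_{j-1}$ for $j\ge1$. Lemma A.1 and $\eta_j\le1/2$ give the stated total.

Fix $z$. Except with probability $\delta$, we have $|\Delta_j(z)|\le E_j$ for all $j\le m$. Assume this holds. If $v\cdot z\le0$, then $a_j\cdot z\le E_j$ for all $j$, so the point is uncovered. If $v\cdot z>d_m$, take the least $j\ge0$ with $v\cdot z>d_j$. Then $v\cdot z\le d_{j-1}$, so $E_j<a_j\cdot z\le E_j+q_jd_{j-1}$ and the point is covered. ∎

### D.2 Few false alarms force few detections

**Lemma D.2.** *Let $w$ be spread, $1/\Omega_*\le D_0\le1/n$ and $0\le\rho\le n^{-6}$. Put*
$$\omega=u^{-1}\mathbf 1\{D_0\le u\le1/(2\sqrt n)\}.$$
*Suppose $R$ is an intersection of $k$ members of $\mathcal H$ and*
$$\mathbb P(x\notin R,\ -D\le u\le0)\le\rho D\qquad\text{for all }D\ge D_0.\tag{6}$$
*Then $\mathbb E[\omega\mathbf 1_{R^c}]\le Ck/\sqrt{nL(\rho)}$.*

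*Proof.* **Step 1: reduction to one hyperplane.** Let $T=\{u\le0\}$. Taking $D=2\sqrt n$ in (6) gives $\mathbb P(T\setminus R)=o(1)$.

By symmetry and Lemma B.3(b), $\mathbb P(u<-2n^{-1/4})\ge\frac12-o(1)$. So for each $i$, the cube edges in direction $i$ that lie inside $T$ cover a set of measure $\frac12-o(1)$. A hyperplane with $a_i\ne0$ contains at most one endpoint of each such edge, so it cannot contain $R$. After discarding factors equal to $\mathcal X$, the set $R^c$ is therefore a union of at most $k$ hyperplanes.

Fix one of them, $H=\{a\cdot x=s\}$, with $a,s$ integral. Put
$$L=L(\rho)\ge6\log n,\qquad K=\frac\kappa8\sqrt{nL},\qquad\tau=\frac{2K}{\kappa n}=\frac14\sqrt{\frac Ln}.$$
Then $\sqrt n\le K<n$ and $\tau\le1/4$.

Call $D$ a *scale* if $D=2^jD_0\le n^{-1/2}$ for an integer $j\ge0$. There are at most $n$ scales, and $\omega\le2\sum_DD^{-1}\mathbf 1\{0\le u\le D\}$. It suffices to prove
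$$\sum_DD^{-1}\,\mathbb P(x\in H,\ 0\le u\le D)\le C/K.\tag{7}$$

**Step 2: one scale.** Fix a scale $D$, and write $\Omega=1/D$ and $\gamma=\theta a+\xi w$. By (4),
$$\Phi(p,t):=\frac1D\,\mathbb E_p\Big[\mathbf 1_H\,\phi\Big(\frac{u-t}D\Big)\Big]=\int_{\mathbb T}\int_{-\Omega}^\Omega\psi(D\xi)\,e^{-\mathrm i\theta s-\mathrm i\xi t}\prod_rF_r(p,\gamma)\,d\xi\,d\theta.$$
Let $Z=\int_{\mathbb T}\int_{-\Omega}^\Omega e^{-Q(\gamma)/4}d\xi\,d\theta$. For $\|p\|_\infty\le1/2$, (5) gives $\Phi(p,t)\le4Z$. Hence
$$\mathbb P_p(x\in H,\ t\le u\le t+D)\le8DZ\qquad\text{for all }t.\tag{8}$$

For each block $r$, define
$$\Theta_r(D)=\{\theta:Q_r(\gamma)\le\kappa n\text{ for some }|\xi|\le\Omega\}.$$
Use Lemma B.3(a) on this set and $Q>\kappa n$ off it. For every $r$, this gives
$$Z\le C|\Theta_r(D)|+2\Omega_*e^{-\kappa n/4}\le C|\Theta_r(D)|+n^{-2}.\tag{9}$$

Call $j\in\{1,\dots,n-1\}$ a *gap* for block $r$ if $Q_r(\gamma)>\kappa n$ for all $\theta$ and all $\xi\in[j\Omega,(j+1)\Omega]$. Let $J_r(D)$ be the first gap, or $n$ if there is none. Put $J=\max_rJ_r(D)$. Steps 3 and 4 prove
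$$D^{-1}\,\mathbb P(x\in H,\ 0\le u\le D)\le CZ\min\{1,(J/K)^3\}+Cn^{-2}.\tag{10}$$
For $J>K$ this follows from (8). So assume $J\le K$, and put $\ell=\sqrt{K/J}\in[1,\sqrt n]$.

**Step 3: a gap lets a bias imitate a translation.** We claim that for each $r$ there is $p^r$, supported on $B_r$ with $\|p^r\|_\infty\le\tau/\ell$, such that
$$\big|F_r(0,\gamma)-e^{\mathrm i\xi\ell D}F_r(p^r,\gamma)\big|\le\frac{8\tau}\ell\,e^{-Q_r(\gamma)/4}\qquad\text{for all $\theta$ and }|\xi|\le\Omega.\tag{11}$$

Write $J_r=J_r(D)$, which is a gap because $J_r\le K<n$. Put $A=\kappa n/((J_r+1)\Omega)$. Maximize $A\xi-Q_r(\gamma)$ over $\mathbb T\times[-\Omega,(J_r+1)\Omega]$. The function vanishes at $(0,0)$. It is negative for $\xi<0$ and for $\xi\ge J_r\Omega$. So a maximizer $(\theta^*,\xi^*)$ has $0\le\xi^*<J_r\Omega$.

Put $\gamma^*=\theta^*a+\xi^*w$. Let $\zeta_i=\sin2\gamma_i^*$ for $i\in B_r$, and $\zeta_i=0$ otherwise. For $|\xi|\le\Omega$, both points $(\theta^*,\xi^*)\pm(\theta,\xi)$ lie in the domain. Compare them with the maximizer, using
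$$\sin^2(\gamma_i^*\pm\gamma_i)-\sin^2\gamma_i^*=\pm\sin2\gamma_i^*\,\sin\gamma_i\cos\gamma_i+\cos2\gamma_i^*\,\sin^2\gamma_i.$$
The two comparisons give
$$\Big|A\xi-\sum_i\zeta_i\sin\gamma_i\cos\gamma_i\Big|\le Q_r(\gamma).\tag{12}$$

The derivative of the $i$-th factor of $F_r$ with respect to $p_i$ is
$$\mathrm i\sin\gamma_i=\mathrm i\sin\gamma_i\cos\gamma_i\,(\cos\gamma_i+\mathrm ip_i\sin\gamma_i)+\mathrm i\sin^2\gamma_i\,(\sin\gamma_i-\mathrm ip_i\cos\gamma_i).$$
The last term has modulus at most $\sin^2\gamma_i$. For $\|p\|_\infty\le1/2$, the product of the other factors has modulus at most $e^{3/8}e^{-3Q_r/8}$. Together with (12), this shows that for $0\le\sigma\le1/2$,
$$\Big|\frac d{d\sigma}\Big(e^{\mathrm i\xi A\sigma}F_r(-\sigma\zeta,\gamma)\Big)\Big|\le(1+e^{3/8})\,Q_re^{-3Q_r/8}\le8e^{-Q_r/4}.$$
Integrate up to $\sigma=\ell D/A\le2\ell J/(\kappa n)=\tau/\ell$. This proves (11), with $p^r=-(\ell D/A)\zeta$.

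**Step 4: translating in all six blocks.** For $S\subseteq\{1,\dots,6\}$, put $p^S=\sum_{r\in S}p^r$, so that $\|p^S\|_\infty\le\tau$. Multiply the six differences in (11), expand, and integrate against $\psi(D\xi)e^{-\mathrm i\theta s}$. This gives
$$\Big|\sum_S(-1)^{|S|}\,\Phi(p^S,-|S|\ell D)\Big|\le C\ell^{-6}Z.\tag{13}$$

Fix $S\ne\emptyset$, and write $p=p^S$ and $I=[-7\ell D,0]$. If $u\notin I$, the argument $u/D+|S|\ell$ of $\phi$ has absolute value at least $\ell$. By (8), these points contribute at most
$$CZ\sum_{j\ge0}(\ell+j)^{-8}\le C\ell^{-7}Z$$
to $\Phi(p,-|S|\ell D)$.

For $u\in I$, we change measure. The density of $\mathbb P_p$ relative to $\mathbb P$ is $\prod_i(1+p_ix_i)$. Its square is $\prod_i(1+p_i^2)$ times the density of $\mathbb P_{p'}$, where $p_i'=2p_i/(1+p_i^2)$ and $\|p'\|_\infty\le1/2$. By Cauchy–Schwarz, (6) and Lemma B.3(b),
$$\frac1D\,\mathbb P_p(x\in H,\ u\in I)\le\frac1D\,(7\ell D\rho)^{1/2}\big(Ce^{n\tau^2}\ell D\big)^{1/2}\le C\sqrt n\,e^{L/32-L/2}\le Cn^{-2}.$$

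So every term of (13) with $S\ne\emptyset$ has absolute value at most $C\ell^{-7}Z+Cn^{-2}$. It follows that $\Phi(0,0)\le C\ell^{-6}Z+Cn^{-2}$. Since $\ell^{-6}=(J/K)^3$ and $\phi\ge1/2$ on $[0,1]$, this proves (10).

**Step 5: late gaps force small sets.** Fix $r$ and a power of two $M\ge8$. We claim
$$\sum_{D:\ M\le J_r(D)<2M}|\Theta_r(D)|\le\frac{24}M.\tag{14}$$

Take a scale $D$ in this sum and one of the $M/8$ multiples $j$ of 4 in $[M/2,M)$. Since $j$ is not a gap, there is a pair $(\theta_{D,j},\xi_{D,j})$ with $\xi_{D,j}\in[j/D,(j+1)/D]$ and $Q_r\le\kappa n$. By subadditivity, every $\theta$ in the translate $\theta_{D,j}+\Theta_r(D)$ satisfies
$$Q_r(\theta a+\xi w)\le4\kappa n\quad\text{for some }\xi\in I_{D,j}:=\Big[\frac{j-1}D,\frac{j+2}D\Big]\subseteq\Big[\frac M{4D},\frac MD\Big].$$

Divide the scales into three classes, so that distinct scales in a class differ by a factor of at least 8. Within a class, any two intervals $I_{D,j}$ are at distance at least $\sqrt n$.

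If two of the corresponding translates shared a point, there would be $\xi,\xi'$ with $|\xi-\xi'|\ge\sqrt n$ and $Q_r((\xi-\xi')w)\le16\kappa n<c_0n$. This contradicts (2). So the translates in each class are disjoint, and their measures sum to at most 1. This proves (14).

**Step 6: summing over scales.** Insert (9) into (10), using at each scale a block that attains $J$. The left side of (7) is then at most
$$C\sum_{r=1}^6\sum_D|\Theta_r(D)|\min\{1,(J_r(D)/K)^3\}+\frac Cn.$$
The terms with $J_r(D)<8$ contribute at most $Cn/K^3\le C/K$. By (14), the others contribute at most
$$C\sum_{M=8,16,\dots}\frac1M\min\{1,(2M/K)^3\}\le\frac CK.$$
This proves (7). ∎

### D.3 Proof of Theorem 3.2: arbitrary distributions

Recall that $\alpha\le n^{-8}$ and $\alpha\le\beta\le1/2$.

*Upper bound.* Take $v$ as in (1). Choose $m=O(n\log n)$ so that every anomaly has $v\cdot z>17N3^{-m}$. Apply Lemma D.1 with $\lambda=\min\{N,2\log(1/\alpha)\}\le2L(\alpha)$. Then $\delta\le\alpha/4$.

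Let $R$ be the set of uncovered points. The expected sum of its two error rates is at most $\alpha/2$, so some outcome meets both requirements. It uses $O(n^{3/2}\sqrt{L(\alpha)})$ separators.

*Lower bound.* Put $D_0=1/\Omega_*$, and let $\omega$ be as in Lemma D.2. By Lemma B.2, there is a spread $w$ with $\mathbb E\omega\ge cn$. Let $T=\{u\le0\}$. Take $P_1$ proportional to $\omega$, and $P_0$ proportional to
$$\omega_0=\mathbf 1_T/\max\{|u|,D_0\}.$$
Summing Lemma B.3(b) over $O(n)$ dyadic intervals gives $\mathbb E\omega_0\le Cn$.

Suppose an intersection $R$ of $k$ separators meets both requirements. For $D\ge D_0$,
$$\mathbb P(x\notin R,\ -D\le u\le0)\le D\,\mathbb E[\omega_0\mathbf 1_{R^c}]\le Cn\alpha D\le\alpha^{3/4}D.$$
So Lemma D.2 applies with $\rho=\alpha^{3/4}\le n^{-6}$, and $L(\rho)\ge\frac34L(\alpha)$. Since $\beta\le1/2$, we have $\mathbb E[\omega\mathbf 1_{R^c}]\ge\frac12\mathbb E\omega\ge cn$. Hence $k\ge cn^{3/2}\sqrt{L(\alpha)}$. ∎

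### D.4 Proof of Theorem 4.1 and Corollary 4.2: uniform inputs

Recall that $\alpha\le n^{-8}$ and $\alpha\le\beta\le1/n$. Almost surely $u\ne0$ on $\mathcal X$, so $\mathbb P(T)=1/2$.

*Upper bound.* Put $d=e^{-L(\beta)}/n$ and $U=\{0<u\le d\}$. The expectation of $\mathbb P(U)$ over $w$ is at most $d$. So with probability at least $1-4/n$, we have $\mathbb P(U)\le e^{-L(\beta)}/4$. If $\beta\ge e^{-n}$, this gives $P_1(U)\le\beta/2$. Otherwise it forces $U=\emptyset$.

Also $\|w\|_1\le2\sqrt n$ with probability $1-o(1)$. Since $L(\beta)\ge\log n$, we can then choose $m=O(L(\beta))$ with $17N3^{-m}\|w\|_1\le d$. Apply Lemma D.1 to $v=(w,0)/\|w\|_1$, with $\lambda$ as in Section D.3. Some outcome has false alarm rate at most $\alpha/2$ and miss rate at most $\alpha/2+\beta/2\le\beta$. It uses $O(\sqrt{nL(\alpha)}\,L(\beta))$ separators.

*Lower bound.* Put $D_0=\max\{\beta,\alpha^{1/4},1/\Omega_*\}\le1/n$. Since $\alpha\le\beta$, we have $\log(1/D_0)\ge cL(\beta)$. By Lemma B.2, with probability $1-o(1)$ the vector $w$ is spread and
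$$\mathbb E\omega\ge\tfrac13\log\frac1{2\sqrt nD_0}\ge cL(\beta).$$

Suppose an intersection $R$ of $k$ separators meets both requirements. Then $\mathbb P(T\setminus R)\le\alpha\le\alpha^{3/4}D_0$, so (6) holds with $\rho=\alpha^{3/4}$. Also $\mathbb E[\omega\mathbf 1_R]\le\beta/D_0\le1$. Lemma D.2 gives
$$cL(\beta)-1\le\frac{Ck}{\sqrt{nL(\alpha)}}.$$
As $L(\beta)\ge\log n$, Theorem 4.1 follows.

*The corollary.* On uniform inputs, the error is the average of the two rates. Apply Theorem 4.1 with $\alpha=\beta=e^{-\lambda}$, once for a small and once for a large constant multiple $\lambda$ of $(k^2/n)^{1/3}$. The assumed range of $k$ puts both values in $[8\log n,\,n]$. For the small value, $k$ separators achieve error at most $e^{-\lambda}$. For the large value, they cannot achieve error at most $e^{-\lambda}/2$. ∎
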